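\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3.2cm,right=3.2cm,top=3cm,bottom=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A short convergence proof for the double smoothing technique in nondifferentiable convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract.} We give a short, self-contained proof of the theorem of Bo\c t and Hendrich that the double smoothing algorithm approximately solves a nondifferentiable convex problem and its Fenchel dual in $O\left(\frac1\epsilon\ln\frac1\epsilon\right)$ iterations. The hypotheses, the algorithm and its parameters are unchanged, and the constants improve. Expanding the squared gradient norm of the doubly regularized dual objective yields one inequality which controls the dual error, the primal error and the infeasibility together. No bound on the iterates is needed. An example shows that the bound used in the original proof does not hold in general.

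\section{Introduction}

This paper concerns the minimization of $f(x)+g(Ax)$, where $A$ is linear and $f$ and $g$ are convex, possibly nondifferentiable, and have bounded domains. The double smoothing technique treats this problem through its Fenchel dual. The dual objective is made differentiable by Nesterov's smoothing \cite{Nes05}, made strongly convex by a quadratic term, and then minimized by a fast gradient method \cite{Nes04}. Devolder, Glineur and Nesterov \cite{DGN} introduced the technique for linearly constrained problems. Bo\c t and Hendrich \cite{BH} extended it to the present setting, with the result that $O\left(\frac1\epsilon\ln\frac1\epsilon\right)$ iterations bring the dual error, the primal error and the infeasibility down to order $\epsilon$. Other algorithms avoid the logarithm (see \cite{CP,TFC}), but their analysis concerns different iterates.

The proof in \cite{BH}, like the one in its sequel \cite{BH2}, is built around the minimizer of the doubly regularized dual. It quotes the linear rate of the fast gradient method and estimates the norm of this minimizer, its distance to the iterates and the norms of the iterates. It then treats the three errors one after another. For strongly convex primal problems, where only the second smoothing is required, related analyses were given by Necoara and Patrascu \cite[Section 4.1]{NP} and by Gasnikov and coauthors \cite{GGNC,AGDTC}.

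Our purpose is to show that neither the minimizer nor any of these norm estimates is needed. At a dual point $p$, the gradient of the doubly regularized objective is $r+\kappa p$, where $r$ is the primal residual and $\kappa$ is the second smoothing parameter. In
\[
\|r+\kappa p\|^2\ \geq\ \|r\|^2+2\kappa\ip{p}{r}
\]
the first term on the right measures the infeasibility, while $\ip pr$ bounds the duality gap up to $\epsilon/2$. A small gradient therefore makes all three errors small, wherever $p$ lies. That the gradient does become small follows from a short induction, which we include. We use no Moreau envelopes, no duality theorem and no quoted convergence rate.

The ingredients have precedents. The idea of estimating $\ip pr$ by the squared gradient norm of the regularized dual comes from \cite{GGNC,AGDTC}. Separate bounds on objective and feasibility are extracted from a quadratically penalized gap by Tran-Dinh, Fercoq and Cevher \cite[Lemma 1]{TFC}. The induction is the standard potential function form of Nesterov's argument (see \cite{BG} and \cite[Section 4.5]{AST}). The simplification comes from two choices. We keep the term $\|r\|^2$ above, so that feasibility needs no argument of its own. We also leave the comparison point of the potential free, so that the minimizer never enters.

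Section \ref{sec:prelim} fixes the problem and Section \ref{sec:smooth} describes the two regularizations. Section \ref{sec:solve} proves the main result, Theorem \ref{thm:main}. Section \ref{sec:example}, which the proof does not use, shows by an example that the iterates can violate the bound asserted in \cite{BH}.

\section{Preliminaries and the primal-dual pair}\label{sec:prelim}

All norms are Euclidean, and $\|A\|$ is the operator norm. Let $f:\R^n\to\R\cup\{+\infty\}$ and $g:\R^m\to\R\cup\{+\infty\}$ be proper, convex and lower semicontinuous with bounded effective domains. Let $A:\R^n\to\R^m$ be linear, with adjoint $A^*$ and with $A(\dom f)\cap\dom g\neq\emptyset$. We fix $D_f,D_g>0$ such that
\[
\tfrac12\|x\|^2\leq D_f\quad\text{and}\quad\tfrac12\|y\|^2\leq D_g\qquad\forall (x,y)\in C:=\dom f\times\dom g.
\]
The primal problem and its Fenchel dual are
\[
(P)\quad\inf_{x\in\R^n}\{f(x)+g(Ax)\},\qquad\qquad (D)\quad\sup_{p\in\R^m}\{-\theta(p)\},
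\]
where
\[
\theta(p):=f^*(A^*p)+g^*(-p)=\sup_{(x,y)\in C}\ell_p(x,y),\qquad \ell_p(x,y):=\ip{p}{Ax-y}-f(x)-g(y).
\]
Their optimal values are $v(P)$ and $v(D)$. As in \cite{BH}, we assume that $(D)$ has an optimal solution $p^*$ and that a number $R>0$ with $\|p^*\|\leq R$ is known. From $\theta(p)\geq\theta(p^*)=-v(D)\geq\ell_{p^*}(x,y)$ we get, for all $p$, $x$ and $y$,
\begin{equation}\label{eq:lower}
\theta(p)+v(D)\geq0\qquad\text{and}\qquad f(x)+g(y)-v(D)\geq-R\|Ax-y\|.
\end{equation}

\section{The two regularizations}\label{sec:smooth}

Given an accuracy $\epsilon>0$, we take the parameters of \cite{BH},
\begin{equation}\label{eq:param}
\rho:=\frac{\epsilon}{4D_f},\qquad\mu:=\frac{\epsilon}{4D_g},\qquad\kappa:=\frac{\epsilon}{2R^2},\qquad L:=\frac{\|A\|^2}{\rho}+\frac1\mu+\kappa.
\end{equation}

\subsection{The first smoothing}

For $\xi=(x,y)$ let $d(\xi):=\frac\rho2\|x\|^2+\frac\mu2\|y\|^2$, and define
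\[
\varphi(p):=\max_{\xi\in C}\,(\ell_p-d)(\xi).
\]
The maximum is attained, because $\ell_p-d$ is upper semicontinuous and equals $-\infty$ outside the bounded set $C$. By strict concavity the maximizer $\xi_p=(x_p,y_p)$ is unique. We call $r_p:=Ax_p-y_p$ its \textit{residual}. In \cite{BH}, $\varphi$, $x_p$ and $y_p$ are written $\theta_{\rho,\mu}$, $x_{\rho,p}$ and $x_{\mu,p}$. Since $0\leq d\leq\epsilon/2$ on $C$,
\begin{equation}\label{eq:sandwich}
\varphi\leq\theta\leq\varphi+\frac\epsilon2.
\end{equation}

\begin{proposition}\label{prop:smooth}
For all $p,h\in\R^m$,
\[
0\leq\varphi(p+h)-\varphi(p)-\ip{r_p}{h}\leq\frac{L-\kappa}{2}\|h\|^2.
\]
In particular, $\nabla\varphi(p)=r_p$.
\end{proposition}

\begin{proof}
The left inequality says that $\varphi(p+h)\geq(\ell_{p+h}-d)(\xi_p)$. For the right one, let $\xi\in C$ and $0<\tau<1$. As $\ell_p$ is concave and $d$ is a quadratic form, evaluating $\ell_p-d$ at $(1-\tau)\xi_p+\tau\xi$ gives
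\[
\varphi(p)\geq(1-\tau)\varphi(p)+\tau(\ell_p-d)(\xi)+\tau(1-\tau)d(\xi-\xi_p).
\]
Dividing by $\tau$ and letting $\tau\downarrow0$, we find $(\ell_p-d)(\xi)\leq\varphi(p)-d(\xi-\xi_p)$. Hence
\begin{align*}
(\ell_{p+h}-d)(\xi)-\varphi(p)-\ip{r_p}{h}
&\leq\ip{A^*h}{x-x_p}-\ip{h}{y-y_p}-d(\xi-\xi_p)\\
&\leq\frac{\|A^*h\|^2}{2\rho}+\frac{\|h\|^2}{2\mu}\leq\frac{L-\kappa}{2}\|h\|^2,
\end{align*}
and it remains to maximize over $\xi$.
\end{proof}

\subsection{The second smoothing}

The doubly regularized dual objective is
\[
\Phi(p):=\varphi(p)+\frac\kappa2\|p\|^2,\qquad\text{with}\qquad\nabla\Phi(p)=r_p+\kappa p.
\]
By Proposition \ref{prop:smooth}, $\Phi(p+h)-\Phi(p)-\ip{\nabla\Phi(p)}{h}$ lies between $\frac\kappa2\|h\|^2$ and $\frac L2\|h\|^2$. Taking $h=u-p$ and $h=-\frac1L\nabla\Phi(p)$, respectively, we obtain for all $p,u\in\R^m$
\begin{align}
\Phi(p)+\ip{\nabla\Phi(p)}{u-p}+\frac\kappa2\|u-p\|^2&\leq\Phi(u),\label{eq:tangent}\\
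\Phi\Big(p-\frac1L\nabla\Phi(p)\Big)+\frac1{2L}\|\nabla\Phi(p)\|^2&\leq\Phi(p).\label{eq:descent}
\end{align}

\section{Solving the dual and the primal problem}\label{sec:solve}

\subsection{The fast gradient method}

Put
\[
q:=\sqrt{\kappa/L}\in(0,1)\qquad\text{and}\qquad\Delta:=\theta(0)+v(D)+\frac\epsilon2\geq\frac\epsilon2.
\]
The double smoothing algorithm starts from $w_0=p_0=0$ and sets, for $k\geq0$,
\begin{equation}\label{eq:scheme}
p_{k+1}:=w_k-\frac1L\nabla\Phi(w_k),\qquad w_{k+1}:=p_{k+1}+\frac{1-q}{1+q}(p_{k+1}-p_k).
\end{equation}

\begin{proposition}\label{prop:rate}
For all $k\geq0$ and all $u\in\R^m$ one has $\Phi(p_k)\leq\Phi(u)+\Delta e^{-qk}$.
\end{proposition}

\begin{proof}
Define $z_k$ by $qz_k=(1+q)w_k-p_k$, so that $z_0=0$, and let
\[
E_k:=\Phi(p_k)+\frac\kappa2\|u-z_k\|^2.
\]
Fix $k$ and write $G:=\nabla\Phi(w_k)$ and $\bar z:=(1-q)z_k+qw_k$. The definition of $z_k$ and \eqref{eq:scheme} give
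\[
q\bar z=w_k-(1-q)p_k,\qquad qz_{k+1}=p_{k+1}-(1-q)p_k=q\bar z-\frac GL.
\]
Therefore, as $\kappa=q^2L$,
\begin{align*}
E_{k+1}&=\Phi(p_{k+1})+\frac{\|G\|^2}{2L}+q\ip{G}{u-\bar z}+\frac\kappa2\|u-\bar z\|^2\\
&\leq(1-q)\Big[\Phi(w_k)+\ip{G}{p_k-w_k}+\frac\kappa2\|u-z_k\|^2\Big]\\
&\qquad+q\Big[\Phi(w_k)+\ip{G}{u-w_k}+\frac\kappa2\|u-w_k\|^2\Big]\\
&\leq(1-q)E_k+q\Phi(u).
\end{align*}
The first inequality uses \eqref{eq:descent}, the identity $q(u-\bar z)=(1-q)(p_k-w_k)+q(u-w_k)$ and the convexity of $\|\cdot\|^2$. The second uses \eqref{eq:tangent} in each bracket. Thus $E_k-\Phi(u)\leq(1-q)^k(E_0-\Phi(u))$. Finally, $E_0-\Phi(u)=\varphi(0)-\varphi(u)\leq\Delta$ by \eqref{eq:sandwich} and \eqref{eq:lower}.
\end{proof}

\subsection{Convergence of the dual values and of the gradient}

We apply Proposition \ref{prop:rate} at two points. For $u=p^*$, \eqref{eq:param} and \eqref{eq:sandwich} give $\Phi(p^*)\leq-v(D)+\epsilon/4$. Since $\theta\leq\Phi+\epsilon/2$, it follows that
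\begin{equation}\label{eq:dualrate}
\theta(p_k)+v(D)\leq\frac{3\epsilon}{4}+\Delta e^{-qk}.
\end{equation}
For $u=p_k-\frac1L\nabla\Phi(p_k)$, inequality \eqref{eq:descent} gives
\begin{equation}\label{eq:gradrate}
\|\nabla\Phi(p_k)\|^2\leq2L\Delta e^{-qk}.
\end{equation}

\subsection{How a small gradient yields a primal solution}

The next statement holds for an arbitrary dual point, however it was computed.

\begin{proposition}\label{prop:cert}
If $\|\nabla\Phi(p)\|\leq\frac{\epsilon}{2R}$, then
\begin{equation}\label{eq:goal}
\theta(p)+v(D)\leq\epsilon,\qquad\|Ax_p-y_p\|\leq\frac{3\epsilon}{2R},\qquad|f(x_p)+g(y_p)-v(D)|\leq\frac{3\epsilon}{2}.
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:sandwich} and $d\geq0$ we have $\theta(p)\leq\ell_p(x_p,y_p)+\epsilon/2$. Hence
\begin{equation}\label{eq:key}
\theta(p)+f(x_p)+g(y_p)+\frac{\|r_p\|^2}{2\kappa}
\leq\frac\epsilon2+\ip{p}{r_p}+\frac{\|r_p\|^2}{2\kappa}
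\leq\frac\epsilon2+\frac{\|r_p+\kappa p\|^2}{2\kappa}\leq\frac{3\epsilon}{4}.
\end{equation}
Write $\theta(p)+v(D)=a\epsilon$, $\;f(x_p)+g(y_p)-v(D)=b\epsilon$ and $R\|r_p\|=s\epsilon$. Then \eqref{eq:key} and \eqref{eq:lower} read
\[
a+b+s^2\leq\tfrac34,\qquad a\geq0,\qquad b\geq-s.
\]
Thus $a+(s-\frac12)^2\leq1$. We conclude that $a\leq1$, $s\leq\frac32$ and $-\frac32\leq b\leq\frac34$.
\end{proof}

\begin{theorem}\label{thm:main}
Under the assumptions of Section \ref{sec:prelim}, let $\epsilon>0$ and let $(p_k)_{k\geq0}$ be generated by \eqref{eq:scheme} with the parameters \eqref{eq:param}.
\begin{enumerate}
\item[(i)] For every $k\geq\frac1q\ln\frac{4\Delta}{\epsilon}$ one has $\theta(p_k)+v(D)\leq\epsilon$.
\item[(ii)] For every $k\geq\frac1q\ln\frac{4\Delta}{q^2\epsilon}$ one has, in addition,
\[
\|\nabla\varphi(p_k)\|=\|Ax_{p_k}-y_{p_k}\|\leq\frac{3\epsilon}{2R},\qquad|f(x_{p_k})+g(y_{p_k})-v(D)|\leq\frac{3\epsilon}{2}.
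\]
\end{enumerate}
Both thresholds are $O\left(\frac1\epsilon\ln\frac1\epsilon\right)$ as $\epsilon\downarrow0$.
\end{theorem}

\begin{proof}
Part (i) follows from \eqref{eq:dualrate}. In case (ii), \eqref{eq:gradrate} gives $\|\nabla\Phi(p_k)\|^2\leq\frac12Lq^2\epsilon=\left(\frac{\epsilon}{2R}\right)^2$, so Proposition \ref{prop:cert} applies. The last assertion holds because $q^{-2}=1+8R^2(\|A\|^2D_f+D_g)/\epsilon^2$.
\end{proof}

\begin{remark}
In \cite[Sections 4.2--4.4]{BH} the three errors in \eqref{eq:goal} are bounded by $\epsilon$, $\frac{2\epsilon}{R}$ and $2(1+2\sqrt3)\epsilon$. The iteration counts given there for (i) and (ii) are, in our notation,
\[
\frac2q\ln\frac{25\Delta}{2\epsilon}\qquad\text{and}\qquad
\frac2q\ln\frac{2R\sqrt{L\Delta}}{(2-\sqrt3)\epsilon}=\frac1q\ln\frac{2\Delta}{(2-\sqrt3)^2q^2\epsilon}.
\]
Each exceeds its counterpart above, since $\Delta\geq\epsilon/2$ and $2/(2-\sqrt3)^2>27$. So Theorem \ref{thm:main} contains the result of \cite{BH} with its explicit constants. Moreover, the hypothesis of Proposition \ref{prop:cert} is a computable stopping test, which is met as soon as $k$ reaches the threshold in (ii).
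\end{remark}

\subsection{Convergence to an optimal solution}

Let $\epsilon_j\downarrow0$, and let $(\bar x_j,\bar y_j)\in C$ be a pair furnished by Theorem \ref{thm:main}(ii) for the accuracy $\epsilon_j$. The bounded sequence $(\bar x_j)$ has a cluster point. If $\bar x_j\to\bar x$ along a subsequence, then $\bar y_j\to A\bar x$ along it, and lower semicontinuity gives $f(\bar x)+g(A\bar x)\leq v(D)$. On the other hand, \eqref{eq:lower} with $y=Ax$ gives $v(D)\leq v(P)$. Hence $v(P)=v(D)$, and every cluster point of $(\bar x_j)$ solves $(P)$.

\section{An example with large iterates}\label{sec:example}

In \cite[Section 4.1]{BH} it is asserted that $\|p_k-\hat p\|\leq\|p_0-\hat p\|$ for all $k$, where $\hat p$ minimizes $\Phi$. From this the bound $\|p_k\|\leq2\sqrt3R$ is deduced, and with it the primal estimate at the \textit{first} index satisfying
\begin{equation}\label{eq:first}
\theta(p_k)+v(D)\leq\epsilon\qquad\text{and}\qquad\|r_{p_k}\|\leq\frac{2\epsilon}{R}.
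\end{equation}
A distance bound of this type is known for quadratic objectives \cite[Theorem 3]{MSJ}. We show that in the present setting all three assertions can fail. The number of iterations in the theorem of \cite{BH} must therefore be understood as the explicit count, as it is in Theorem \ref{thm:main}.

Superscripts denote coordinates in this section, $\delta_S$ is the indicator function of a set $S$, and $\mathcal P_S$ is the projection onto $S$. For small $\epsilon>0$ take $n=1$, $m=2$, $A=0$, $f=\delta_{[0,1]}$ and
\[
g(y)=\max\{-y^{(1)},-18.5\,y^{(1)}\}-y^{(2)}+\delta_{[-\epsilon,1]\times[0,0.01]}(y).
\]
Then
\[
\theta(p)=\max\{1-p^{(1)},\,0,\,\epsilon(p^{(1)}-18.5)\}+0.01\max\{1-p^{(2)},0\}.
\]
So $v(D)=0$, and we take $p^*=(1,1)$, $R=\sqrt2$ and the smallest admissible $D_f$ and $D_g$. We have $r_p=-y_p$, where
\[
y_p^{(1)}=\mathcal P_{[0,1]}\Big(\frac{1-p^{(1)}}{\mu}\Big)+\mathcal P_{[-\epsilon,0]}\Big(\frac{18.5-p^{(1)}}{\mu}\Big),\qquad
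y_p^{(2)}=\mathcal P_{[0,0.01]}\Big(\frac{1-p^{(2)}}{\mu}\Big).
\]
The equation $\kappa\hat p=y_{\hat p}$ forces $\hat p\in[0,1]^2$. With $p_{-1}:=0$, the scheme \eqref{eq:scheme} becomes $p_{k+1}=2(1-q)p_k-(1-q)^2p_{k-1}+y_{w_k}/L$, whence
\[
p_k=\frac1L\sum_{j=0}^{k-1}(k-j)(1-q)^{k-j-1}y_{w_j}.
\]
Let $\epsilon\downarrow0$, so that $\mu,\kappa\to0$ and $L\to\infty$, and consider the indices with $t_k:=k/\sqrt L\leq15$. For these $qk\leq15\sqrt\kappa\to0$. Since the $y_{w_j}$ are bounded, both $p_k$ and $w_k$ equal
\[
\frac1{\sqrt L}\sum_{j=0}^{k-1}(t_k-t_j)\,y_{w_j}+o(1),
\]
uniformly in $k$.

Put $c_1:=1$, $c_2:=0.01$ and $T_i:=\sqrt{2/c_i}$. From $y^{(i)}\leq c_i$ we get $w_k^{(i)}\leq c_it_k^2/2+o(1)$, so $y_{w_k}^{(i)}=c_i$ for $t_k\leq T_i-o(1)$. Together with $y^{(i)}\geq-\epsilon$, this gives $w_k^{(i)}\geq1+c_iT_i(t_k-T_i)-o(1)$ for $t_k\geq T_i$, so $-\epsilon\leq y_{w_k}^{(i)}\leq0$ for $t_k\geq T_i+o(1)$. Consequently,
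\[
p_k^{(i)}=o(1)+\begin{cases}c_it_k^2/2,&t_k\leq T_i,\\ 1+c_iT_i(t_k-T_i),&t_k\geq T_i.\end{cases}
\]

Here $T_1=\sqrt2$ and $T_2=10\sqrt2$. Fix $\eta\in(0,0.1)$ and let $\epsilon$ be small. If $t_k\leq T_2-\eta$, then $y_{p_k}^{(2)}=0.01$ and \eqref{eq:first} fails. If $T_2+\eta\leq t_k\leq T_2+2\eta$, then $19<p_k^{(1)}<19.5$ and $p_k^{(2)}>1$, so $y_{p_k}=(-\epsilon,0)$ and \eqref{eq:first} holds. At the first index satisfying \eqref{eq:first} we therefore have $t_k\to T_2$ and $p_k\to(19,1)$. For every sufficiently small $\epsilon$ this violates both $\|p_k-\hat p\|\leq\|\hat p\|$ and $\|p_k\|\leq2\sqrt3R$. At the same index $y_{p_k}^{(1)}=-\epsilon$ and $y_{p_k}^{(2)}\leq\sqrt2\,\epsilon$, so
\[
f(x_{p_k})+g(y_{p_k})-v(D)\geq(18.5-\sqrt2)\,\epsilon>2(1+2\sqrt3)\,\epsilon.
\]

\section{Conclusions}

The $O\left(\frac1\epsilon\ln\frac1\epsilon\right)$ complexity of double smoothing rests on two facts. The fast gradient method drives the gradient of the doubly regularized dual objective to zero at a linear rate, and by \eqref{eq:key} this gradient controls the duality gap and the infeasibility together. The resulting proof gives the theorem of Bo\c t and Hendrich with smaller constants and requires no information on the location of the iterates.

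\end{document}
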